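\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,booktabs,tabularx,tcolorbox,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\GM}{GM}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\error}{\mathrm{error}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\bm{S}}
\newcommand{\by}{\bm{y}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\pparagraph}[1]{\bigskip\noindent{\bf #1}}

\begin{document}

\title{A Second Moment Suffices for Adaptive Subsampling}
\author{Claude}
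\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analyst who chooses each query after seeing earlier answers can overfit a dataset. Blanc (STOC, 2023; JACM, 2025) proved that this is hard to do when every query sees only a small random subsample and has few possible outputs. His proof develops a notion of KL stability, converts it into a mutual information bound through an entropy potential, and converts that into a bound on bias.

We give a shorter proof by bounding the second moment of the likelihood of each transcript. We keep one short calculation of Blanc's about a single query. Adaptivity is then handled by the AM--GM inequality and the independence of two halves of the sample. The bias bound follows by Cauchy--Schwarz, and the mutual information bound, with the same constant, by Jensen's inequality.

The same argument gives an exponentially small failure probability for subsamples of every size. This confirms a conjecture of Blanc, who had proved the case of subsamples of size one by a separate direct product argument.
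\end{abstract}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}
\tableofcontents
\newpage

\section{Introduction}

Datasets are rarely used only once. When the answers to earlier queries guide the choice of later ones, the queries come to depend on the sample, and ordinary concentration inequalities no longer apply. \emph{Adaptive data analysis} \cite{HU14,DFH15a} asks when the answers nevertheless reflect the population. The usual solution is to perturb them with calibrated noise. Blanc \cite{Bla23,Bla25} found that no added noise is required if each query is run on a small random subsample and has a small range.

His theorem is easy to state, but its proof passes through several layers of information theory. Obtaining an exponentially small failure probability takes a further reduction, which works only for subsamples of size one. This raises the following question.
\begin{quote}
\emph{Is there one elementary inequality behind all of these guarantees?}
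\end{quote}

\pparagraph{Our approach.} Fix a sequence of responses $y$. This also fixes the queries, so the probability $P(y\mid S)$ of seeing $y$ on the sample $S$ is an explicit product, with no adaptivity left in it. We bound the second moment of this product over a random sample. Each guarantee follows from that bound in a few lines.

\subsection{Main results}

We work in Blanc's model.

\begin{definition}[Subsampling query]
Let $1\le w\le n$ and let $Y$ be finite. To answer the \emph{subsampling query} $\phi:X^w\to Y$ on $S\in X^n$, choose a uniform ordered tuple of $w$ distinct indices and apply $\phi$ to those entries of $S$. We write $p_\phi(a\mid S)$ for the probability that the response is $a$, and set $\cost(\phi):=w(|Y|-1)$.
\end{definition}

A sample $\bS\sim\mcD^n$ is drawn once. The analyst asks $T$ queries in turn, and each is answered with fresh indices. A query, including its subsample size and range, may depend on all earlier responses. We give new proofs of Blanc's two main theorems.

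\medskip
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[Subsampling prevents overfitting, informal \cite{Bla25}]
\label{thm:informal}
A sample of size
\[
n\ge\Omega\big(w\sqrt{T|Y|}\big)
\]
is, with high probability, representative of $\mcD$ for every one of $T$ adaptively chosen subsampling queries from $X^w$ to $Y$.
\end{theorem}
\end{tcolorbox}
\medskip

The formal version is Theorem~\ref{thm:bias}. It includes Blanc's most general bias bound, with adaptive costs, many tests, and variance-dependent error. It also gives a tail bound that is new.

\begin{theorem}[The responses carry little information \cite{Bla25}]
\label{thm:MI}
Let $\by=(\by_1,\ldots,\by_T)$ be the responses that any analyst receives from $\bS\sim\mcD^n$, and let $\bc=\sum_{t=1}^T \bm w_t(|\bm Y_t|-1)$ be the total cost of the queries asked. Then
\[
I(\bS;\by)\le\frac{4\Ex[\bc]}{n}.
\]
\end{theorem}

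Both are consequences of the following inequality. A \emph{transcript} is a sequence $y$ of $T$ responses. For a deterministic analyst, it determines the queries and hence their total cost $c(y)$.

\begin{theorem}[Likelihoods have small second moment]
\label{thm:moment}
Fix $\mcD$ and a deterministic analyst, and let $P(y\mid S)$ be the probability of transcript $y$ on sample $S$. There is a probability distribution $Q$ on transcripts, with full support, such that for every $y$,
\[
\Ex_{\bS\sim\mcD^n}\big[P(y\mid\bS)^2\big]\le e^{4c(y)/n}\,Q(y)^2.
\]
\end{theorem}

\subsection{An application to statistical queries}

A statistical query $\phi:X\to[0,1]$ asks for the mean of $\phi$ under $\mcD$. Blanc's mechanism returns the average of $k$ independent votes. For each vote it draws $\bm x$ uniformly from the sample and outputs $1$ with probability $\phi(\bm x)$, and $0$ otherwise. The new tail bound sharpens its analysis.

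\begin{theorem}[Accuracy of the voting mechanism]
\label{thm:SQ}
Let $\tau,\delta\in(0,1)$, let $k=\lceil 72\ln(4T/\delta)/\tau^2\rceil$, and let $n\ge\max(24\sqrt{Tk}/\tau,\,4k)$. For any $T$ adaptively chosen statistical queries, with probability at least $1-\delta$, each answer is within
$\max\big(\tau\sqrt{\mu(1-\mu)},\,\tau^2\big)$
of the population mean $\mu$ of its query.
\end{theorem}

When $\ln(1/\delta)\le T$, the sample size is $O(\sqrt{T\ln(4T/\delta)}/\tau^2)$. This saves a factor of $\sqrt{\ln(1/\delta)}$ over the bound in \cite{Bla25} for the same mechanism. For purely additive error, a more elaborate mechanism of Gribelyuk et al.~\cite{GLL26} has a better dependence on the accuracy.

\subsection{Other related work}

The only earlier proofs we know of are Blanc's. The first \cite{Bla23} uses the leave-one-out KL stability of Feldman and Steinke \cite{FS18} and loses a factor of $\log n$. The second \cite{Bla25} leaves out half of the sample, and is both sharper and simpler. Section~\ref{sec:compare} explains what we take from it and what we remove.

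The quantity $2\ln\sum_y\Ex[P(y\mid\bS)^2]^{1/2}$ is Sibson's mutual information of order two \cite{Sib69}. If every transcript costs at most $b$, Theorem~\ref{thm:moment} bounds it by $4b/n$. Esposito, Gastpar, and Issa \cite[Corollary~1]{EGI21} showed through H\"older's inequality that Sibson's information controls generalization. Our Cauchy--Schwarz step is their argument at order two, with a weight on each transcript. Earlier transfer principles of this kind use description length or max-information \cite{DFH15b}.

The step in which we use two independent halves is an elementary special case of Finner's generalized H\"older inequality \cite{Fin92}. Concentration for a fixed test is due to Hoeffding \cite{Hoe63}. We prove what we need of each.

\section{Technical overview}

If only $M$ transcripts were possible, a union bound would show that adaptivity multiplies the probability of a bad event by at most $M$. Unfortunately, $T$ binary queries have $2^T$ transcripts, so this argument stops at $T\approx n$. Cauchy--Schwarz allows $M$ to be replaced by
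\[
\sum_y\Ex\big[P(y\mid\bS)^2\big]^{1/2},
\]
at the price of taking a square root of the nonadaptive failure probability. For binary queries with $w=1$, Theorem~\ref{thm:moment} bounds this sum by $e^{2T/n}$, which allows $T\approx n^2$.

\subsection{Sketch of the second moment bound}

Let $\bJ$ be a random half of the indices. The argument has three steps.
\begin{enumerate}
\item For one query with $w\le n/2$, the probability $p_\phi(a\mid S)$ is the arithmetic mean of $p_\phi(a\mid S_{\bJ})$. After a little smoothing, it is also at most $e^{2\cost(\phi)/n}$ times the \emph{geometric} mean.
\item The geometric mean of a product is the product of the geometric means, however the factors are correlated. So $P(y\mid S)$ is at most $e^{2c(y)/n}$ times the geometric mean of $Q(y\mid S_{\bJ})$, the likelihood of $y$ when all queries are answered, with smoothing, from the same half.
\item Apply this bound twice, to disjoint halves $\bJ$ and $\bK$. By AM--GM, $P(y\mid S)^2$ is at most $e^{4c(y)/n}$ times the average of $Q(y\mid S_{\bJ})\,Q(y\mid S_{\bK})$. On a random sample these two factors are independent.
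\end{enumerate}

\subsection{The bias bounds in full}

After the last response, the analyst names a set of \emph{tests}. A test is a function $\psi:X^v\to[0,1]$ with $1\le v\le n$, and different tests may have different $v$. We use Blanc's measure of bias.

\begin{definition}[Error of a test]
Let $\mu_\psi(S)$ be the mean of $\psi$ on $v$ entries of $S$ drawn without replacement. Let $\mu_\psi(\mcD)$ and $\sigma^2$ be its mean and variance under $\mcD^v$. With $\Delta:=|\mu_\psi(S)-\mu_\psi(\mcD)|$, put
\[
\error(\psi,S,\mcD):=\frac1v\min\left(\Delta,\frac{\Delta^2}{\sigma^2}\right).
\]
If $\sigma=0$, then $\Delta=0$ almost surely and we take the error to be $0$.
\end{definition}

\begin{theorem}[General form of Theorem~\ref{thm:informal}]
\label{thm:bias}
Let an analyst ask adaptive subsampling queries of total cost $\bc$ to $\bS\sim\mcD^n$, and then name a set $\bm\Psi$ of at most $m$ tests. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
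\begin{equation}
\label{eq:tail}
\max_{\psi\in\bm\Psi}\error(\psi,\bS,\mcD)\le\frac{32\,\bc}{n^2}+\frac{8\ln(2m/\delta^2)}{n}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:mean}
\Ex\left[\max_{\psi\in\bm\Psi}\error(\psi,\bS,\mcD)\right]\le\frac{32\Ex[\bc]}{n^2}+\frac{8\ln(2m)+16}{n}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:mean} is the general bias theorem of \cite[Section~2.5]{Bla25}, with explicit constants. Using the queries themselves as tests gives the formal version of Theorem~\ref{thm:informal}.

\begin{corollary}[Formal version of Theorem~\ref{thm:informal}]
\label{cor:simple}
Suppose that all queries $\bm\phi_1,\ldots,\bm\phi_T$ map $X^w$ to $Y$, and let
\[
\bm\Delta:=\max_{t\le T,\;a\in Y}\left|p_{\bm\phi_t}(a\mid\bS)-\Pr_{\bm x\sim\mcD^w}[\bm\phi_t(\bm x)=a]\right|.
\]
With probability at least $1-\delta$,
\[
\bm\Delta^2\le\frac{32w^2T|Y|}{n^2}+\frac{w\big(8\ln(2T|Y|)+16\ln(1/\delta)\big)}{n}.
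\]
The same bound holds for $\Ex[\bm\Delta^2]$ with $\ln(1/\delta)$ replaced by $1$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:bias} to the $T|Y|$ tests $x\mapsto\Pr[\phi_t(x)=a]$. The total cost is at most $wT|Y|$. Each test has $\Delta^2\le w\cdot\error$, because $\Delta\le1$ and $\sigma^2\le1$.
\end{proof}

If $n\ge Cw\sqrt{T|Y|}$, the bound is at most $32/C^2+16(1+\ln(1/\delta))/C$, since $\ln(2x)\le2\sqrt x$. This tends to $0$ as $C$ grows, which is Theorem~\ref{thm:informal}.

\section{Comparison with the earlier proof}
\label{sec:compare}

The idea of comparing the sample with a random half is Blanc's. So are the smoothing in \eqref{eq:smooth} and the calculation behind Lemma~\ref{lem:one}, which uses a coupling and an inverse moment of the binomial distribution. In \cite[Section~6]{Bla25}, that calculation is averaged over the response to bound a KL divergence. Composing such averaged bounds requires following the posterior distribution of the sample, which need not remain a product distribution. Blanc does this with an entropy potential.

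Our observation is that the bound for each individual response is worth keeping. It is a statement about geometric means, so it can simply be multiplied along a transcript and then squared. No posterior distribution appears, and the proof of the bias bound uses no information theory. Table~\ref{tab:compare} matches up the two proofs.

\begin{table}[htb]
\centering
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Task}&\textbf{In \cite{Bla25}}&\textbf{Here}\\
\midrule
One query&A KL stability bound, via an extension of Hoeffding's reduction theorem (Section~6)&The same calculation, for a fixed response\\
\addlinespace
Adaptivity&Leave-many-out KL stability, $m$-conditional entropy, and lemmas relating them to each other and to mutual information (Section~5)&AM--GM and independence of two halves\\
\addlinespace
Bias&Bernstein's inequality and a variational inequality for mutual information (Section~7)&Bernstein's inequality and Cauchy--Schwarz\\
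\addlinespace
Tail bound&A direct product theorem and an anticoncentration bound, for $w=1$ (Section~8)&No further argument, for every $w$\\
\bottomrule
\end{tabularx}
\caption{The steps of the two proofs.}
\label{tab:compare}
\end{table}

The conclusion is also stronger. For total cost at most $b$ and subsamples of size one, Blanc's high-probability bound on the error is $O(\ln(m/\delta)\cdot(b/n^2+1/n))$. He conjectured that the restriction on the subsample size is unnecessary \cite[Section~2.6]{Bla25}. Inequality~\eqref{eq:tail} removes that restriction, and also removes the factor $\ln(m/\delta)$ from the term $b/n^2$.

\section{Notation and key definitions}

\paragraph{Samples and random variables.}
Random variables are bold, logarithms are natural, and $[n]:=\{1,\ldots,n\}$. As in \cite{Bla25}, we take $\mcD$ to be discrete, though this only spares us from mentioning measurability. Throughout,
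\[
h:=\lfloor n/2\rfloor,
\]
and $\bJ$ is a uniform $h$-element subset of $[n]$. The tuple $S_J\in X^h$ lists the entries of $S$ with indices in $J$.

\paragraph{Geometric means.}
For a positive random variable $\bm u$ taking finitely many values, let $\GM[\bm u]:=\exp(\Ex[\ln\bm u])$. For any two such variables, independent or not,
\[
\GM[\bm u\bm u']=\GM[\bm u]\,\GM[\bm u']
\qquad\text{and}\qquad
\GM[\bm u]\le\Ex[\bm u].
\]
These are linearity of expectation and the AM--GM inequality.

\subsection{The analyst and its transcripts}

It is enough to treat deterministic analysts. A randomized analyst is deterministic once we fix its seed $\bm z$, which is independent of $\bS$. The bounds of Theorem~\ref{thm:bias} can be averaged over $\bm z$. So can the bound of Theorem~\ref{thm:MI}, because $I(\bS;\by)\le I(\bS;\by,\bm z)=I(\bS;\by\mid\bm z)$.

A deterministic analyst is a finite decision tree of depth $T$. Each internal node holds a query and has one child for each element of its range. Each leaf holds a set of tests. A transcript $y=(y_1,\ldots,y_T)$ is a path from the root to a leaf, whose tests we denote by $\Psi_y$. If $\phi_1,\ldots,\phi_T$ are the queries on this path, then
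\[
P(y\mid S)=\prod_{t=1}^Tp_{\phi_t}(y_t\mid S)
\qquad\text{and}\qquad
c(y)=\sum_{t=1}^T\cost(\phi_t).
\]
A query may also toss fresh coins each time it is evaluated. In that case $p_\phi$ includes those coins, and the proofs are unchanged.

\section{Bounding the second moment of the likelihood}

This section proves Theorem~\ref{thm:moment}. We first say how to answer a query $\phi:X^w\to Y$ from a half sample $A\in X^h$. Put $\ell:=\lfloor h/w\rfloor$ and
\begin{equation}
\label{eq:smooth}
q_\phi(a\mid A):=\frac{1+\ell\,p_\phi(a\mid A)}{\ell+|Y|},
\end{equation}
reading $\ell\,p_\phi(a\mid A)$ as $0$ when $\ell=0$. This is a probability distribution on $Y$ with full support. It is the average of Laplace's add-one estimate from $\ell$ runs of the query.

\begin{lemma}[One query, one response]
\label{lem:one}
For every query $\phi:X^w\to Y$, sample $S\in X^n$, and response $a\in Y$,
\[
p_\phi(a\mid S)\le e^{2\cost(\phi)/n}\cdot\GM_{\bJ}\big[q_\phi(a\mid S_{\bJ})\big].
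\]
\end{lemma}

We derive the theorem first and prove the lemma afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:moment} assuming Lemma~\ref{lem:one}]
Define
\[
Q(y\mid A):=\prod_{t=1}^Tq_{\phi_t}(y_t\mid A)
\qquad\text{and}\qquad
Q(y):=\Ex_{\bm A\sim\mcD^h}\big[Q(y\mid\bm A)\big].
\]
The former is the law of the transcript when each query $\phi$ is answered by a draw from $q_\phi(\cdot\mid A)$. Hence the latter is a probability distribution with full support.

Fix $y$, which fixes $\phi_1,\ldots,\phi_T$, and fix $S$. Multiplying Lemma~\ref{lem:one} over $t$ gives
\[
P(y\mid S)\le e^{2c(y)/n}\,\GM_{\bJ}\big[Q(y\mid S_{\bJ})\big].
\]
Let $(\bJ,\bK)$ be a uniform pair of \emph{disjoint} $h$-element subsets of $[n]$. Each set is uniform on its own, so the last inequality holds for both. Therefore
\begin{align*}
P(y\mid S)^2
&\le e^{4c(y)/n}\,\GM_{\bJ,\bK}\big[Q(y\mid S_{\bJ})\,Q(y\mid S_{\bK})\big]\\
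&\le e^{4c(y)/n}\,\Ex_{\bJ,\bK}\big[Q(y\mid S_{\bJ})\,Q(y\mid S_{\bK})\big].\tag{AM--GM}
\end{align*}
Now average over $\bS\sim\mcD^n$. For any fixed disjoint $J$ and $K$, the halves $\bS_J$ and $\bS_K$ are independent draws from $\mcD^h$. So the product in brackets has mean $Q(y)^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Write $p:=p_\phi(a\mid S)$ and $p_J:=p_\phi(a\mid S_J)$. We may assume $p>0$. Run the query on $S$ independently $\ell$ times, with index tuples $\bI_1,\ldots,\bI_\ell$. The number $\bN$ of runs that return $a$ has distribution $\mathrm{Bin}(\ell,p)$.

These runs use at most $\ell w\le h$ indices. Choose $\bJ$ uniformly among the $h$-element sets containing all of them. The law of each pair $(\bI_i,\bJ)$ is invariant under permutations of $[n]$. Hence $\bJ$ is uniform, and given $\bJ$, each $\bI_i$ is a uniform tuple of distinct indices from $\bJ$. It follows that $\Ex[\bN\mid\bJ]=\ell p_{\bJ}$.

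By AM--GM, then Jensen's inequality conditioned on $\bJ$, and then $\frac1{1+N}=\int_0^1s^N\,ds$,
\[
\frac1{\GM[1+\ell p_{\bJ}]}
\le\Ex\left[\frac1{1+\ell p_{\bJ}}\right]
\le\Ex\left[\frac1{1+\bN}\right]
=\int_0^1(1-p+ps)^\ell\,ds
\le\frac1{(\ell+1)p}.
\]
By \eqref{eq:smooth}, this rearranges to
\[
p\le\left(1+\frac{|Y|-1}{\ell+1}\right)\GM_{\bJ}\big[q_\phi(a\mid S_{\bJ})\big].
\]
Since $(\ell+1)w\ge h+1>n/2$, the factor in parentheses is at most $e^{2w(|Y|-1)/n}$.
\end{proof}

\section{From a small second moment to small information and bias}

The two deductions below are independent of each other. In both, $Q$ is the distribution from Theorem~\ref{thm:moment}.

\subsection{Proof of Theorem~\ref{thm:MI}}

\begin{proof}
Let $P(y):=\Ex[P(y\mid\bS)]$, so that $I(\bS;\by)=\Ex[\ln(P(\by\mid\bS)/P(\by))]$. Replacing $P(\by)$ by $Q(\by)$ adds a KL divergence, which is nonnegative. By Jensen's inequality and Theorem~\ref{thm:moment},
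\[
I(\bS;\by)-\frac{4\Ex[\bc]}n
\le\Ex\left[\ln\frac{P(\by\mid\bS)}{e^{4c(\by)/n}Q(\by)}\right]
\le\ln\sum_y\frac{\Ex[P(y\mid\bS)^2]}{e^{4c(y)/n}Q(y)}
\le\ln\sum_yQ(y)=0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

We need the classical bound for a test chosen in advance. Its standard proof is included at the end of this subsection.

\begin{fact}[Bernstein's inequality for U-statistics \cite{Hoe63}]
\label{fact:bernstein}
For every fixed test $\psi$ and every $\eps>0$,
\[
\Pr_{\bS\sim\mcD^n}\big[\error(\psi,\bS,\mcD)>\eps\big]\le2e^{-n\eps/8}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
For each transcript $y$, let $B_y$ be the set of samples on which some test in $\Psi_y$ has error greater than $32c(y)/n^2+8\ln(2m/\delta^2)/n$. For fixed $y$, Fact~\ref{fact:bernstein} and a union bound over $\Psi_y$ give $\Pr[\bS\in B_y]\le\delta^2e^{-4c(y)/n}$. So \eqref{eq:tail} fails with probability
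\begin{align*}
\Pr[\bS\in B_{\by}]
&=\sum_y\Ex\big[P(y\mid\bS)\,\mathbf 1[\bS\in B_y]\big]\\
&\le\sum_y\sqrt{\Ex\big[P(y\mid\bS)^2\big]\cdot\Pr[\bS\in B_y]}\tag{Cauchy--Schwarz}\\
&\le\sum_y\delta\,Q(y)=\delta.\tag{Theorem~\ref{thm:moment}}
\end{align*}
For \eqref{eq:mean}, put
\[
\bZ:=\frac n{16}\left(\max_{\psi\in\bm\Psi}\error(\psi,\bS,\mcD)-\frac{32\,\bc}{n^2}-\frac{8\ln(2m)}n\right).
\]
Taking $\delta=e^{-u}$ in \eqref{eq:tail} gives $\Pr[\bZ>u]\le e^{-u}$ for all $u>0$. Integrating gives $\Ex[\bZ]\le1$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:bernstein}]
Let $\psi$ take $v$ inputs and have mean $\mu$ and variance $\sigma^2$. We may assume $\sigma>0$. Put $k:=\lfloor n/v\rfloor\ge n/(2v)$. Shuffle $\bS$ uniformly, cut $k$ disjoint blocks of length $v$ from it, and let $\bm W$ be the sum of $\psi-\mu$ over the blocks. Then $\bm W$ is a sum of $k$ independent centered terms in $[-1,1]$, each of variance $\sigma^2$, and $\Ex[\bm W\mid\bS]=k(\mu_\psi(\bS)-\mu)$. For $|\lambda|\le1$, Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
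\[
\Ex\big[e^{\lambda k(\mu_\psi(\bS)-\mu)}\big]\le\Ex\big[e^{\lambda\bm W}\big]\le(1+\lambda^2\sigma^2)^k\le e^{k\lambda^2\sigma^2}.
\]
Let $d>0$ solve $\min(d,d^2/\sigma^2)=v\eps$, so that the error exceeds $\eps$ exactly when $|\mu_\psi(\bS)-\mu|>d$. Take $\lambda:=\frac12\min(1,d/\sigma^2)$. Then $\lambda d-\lambda^2\sigma^2\ge\lambda d/2=v\eps/4$. Markov's inequality, applied with $\lambda$ and with $-\lambda$, bounds the probability by $2e^{-kv\eps/4}\le2e^{-n\eps/8}$.
\end{proof}

\section{Application: Proof of Theorem~\ref{thm:SQ}}

\begin{proof}
Put $\eta:=\tau/3$. The $Tk$ votes are subsampling queries of cost $1$ each. Apply \eqref{eq:tail} with the $T$ statistical queries as the tests. With probability at least $1-\delta/2$, each has error at most
\[
\frac{32Tk}{n^2}+\frac{8\ln(8T/\delta^2)}n\le\frac{\eta^2}2+\frac{\eta^2}2=\eta^2.
\]
Consider a query with population mean $\mu$ and sample mean $\hat\mu$. Its variance is at most $\mu(1-\mu)$, so on this event
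\[
|\hat\mu-\mu|\le M:=\max\big(\eta\sqrt{\mu(1-\mu)},\,\eta^2\big).
\]

Given the sample and the history up to the choice of this query, its $k$ votes are independent Bernoulli variables of mean $\hat\mu$. Apply Fact~\ref{fact:bernstein} to these votes, with the identity as the test. Except with probability $2e^{-k\eta^2/8}\le\delta/(2T)$, their average is within $\max(\eta\sqrt{\hat\mu(1-\hat\mu)},\eta^2)$ of $\hat\mu$. When $|\hat\mu-\mu|\le M$, this distance is at most $\sqrt2M$, because
\[
\eta^2\hat\mu(1-\hat\mu)\le\eta^2\mu(1-\mu)+\eta^2M\le2M^2.
\]
By a union bound, with probability at least $1-\delta$, every answer is within $3M\le\max(\tau\sqrt{\mu(1-\mu)},\tau^2)$ of its population mean.
\end{proof}

\end{document}
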